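\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmax}{arg\,max}
\title{A Short Proof of the Tight Upper Bound for\\ Differentially Private Cut Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
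\begin{document}
\maketitle

\begin{abstract}
Liu and Meng recently showed that all cuts of a weighted $n$-vertex graph
can be released in polynomial time under $(\eps,\delta)$-edge differential
privacy, with relative error $\gamma$ and additive error
$O((n\log n)/(\eps\gamma))$, when the parameters are at least inverse
polynomial in $n$. We give a short, self-contained proof of this theorem.
We keep their division of the graph into degree layers, but release each
layer by plain multiplicative weights, accepting every update and
returning the average iterate. The updates use Gaussian samples whose
covariance maximizes a lower bound on their expected progress, regularized
toward a Gaussian free field of the input. The accuracy of this oracle
follows by evaluating its objective at two explicit matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

A synthetic graph lets an analyst study a sensitive network without
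seeing it. If the synthetic graph is differentially private~\cite{DMNS06}
and has about the same cut values as the original, then one release
serves every later computation that depends only on cuts.

The input is a vector $w\in\R_{\ge0}^{\binom V2}$ of edge weights on a
known vertex set $V=[n]$, and $w(S)$ denotes the weight of the edges
leaving $S\subseteq V$. Privacy must hide any change to $w$ of $\ell_1$
norm at most one. The task is to output nonnegative weights $\widehat w$
with
\begin{equation}\label{eq:goal}
 |w(S)-\widehat w(S)|\le\gamma w(S)+B\qquad\text{for all }S\subseteq V.
\end{equation}

For $\gamma=0$, the best worst-case value of $B$ is $n^{3/2}$ up to
logarithmic factors~\cite{EKKL20,LUZ24}. For $\gamma>0$, Blocki, Blum,
Datta, and Sheffet~\cite{BBDS12} observed that nearly linear $B$ is
possible in exponential time. Table~\ref{tab:prior} lists the
polynomial-time results. Aamand et al.~\cite{ACD25} and Fan et
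al.~\cite{FLP26} lowered the exponent through private expander
decompositions. Eli\'a\v{s} et al.~\cite{EKK26} reached $O(n\log^7n)$
with multiplicative weights. Liu and Meng~\cite{LM26} then obtained
$O(n\log n)$ and proved that this is optimal. Theirs is the only proof of
the optimal upper bound that we know of, and our purpose is to give a
simpler one.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Inputs & Additive error $B$\\
\midrule
\cite{ACD25} & weighted & $n^{5/4+o(1)}$\\
\cite{FLP26} & unweighted & $n^{13/12+o(1)}$\\
\cite{EKK26} & weighted & $O(n\log^7n)$\\
\cite{LM26}, reproved in Theorem~\ref{thm:main} & weighted & $O(n\log n)$\\
\midrule
Lower bound~\cite{LM26} & weighted & $\Omega(n\log n)$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees and the lower bound, for constant
$\gamma,\eps$, with $\delta$ and the failure probability equal to $n^{-10}$.}
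\label{tab:prior}
\end{table}

\subsection{Our results}

\begin{theorem}[Weighted cut release]\label{thm:main}
For all $n\ge2$, $0<\gamma\le1/4$, $0<\eps\le1$, and
$0<\delta,\beta<1/10$, some $(\eps,\delta)$-differentially private
algorithm maps every nonnegative $w$ to a nonnegative $\widehat w$ that,
with probability at least $1-\beta$, satisfies~\eqref{eq:goal} with
\[
 B=O\Bigl(\frac{n}{\eps\gamma}\log\frac{n}{\delta\beta}\Bigr).
\]
The constant is absolute. On rational inputs, the number of bit
operations is polynomial in $n$, $1/\gamma$, $1/\eps$,
$\log(1/(\delta\beta))$, and the length of the input.
\end{theorem}

If $\gamma,\eps,\delta,\beta\ge n^{-c}$, the logarithm is at most
$(2c+1)\log n$ and the time is polynomial in $n$ and the input length.
This is the main theorem of Liu and Meng~\cite[Theorem~1.1]{LM26}. For
general parameters, their bound has a further term with a squared
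logarithm, which does not arise here. We do not revisit their lower
bound, and we make no attempt to optimize constants.

\subsection{Technical overview}

\paragraph{Multiplicative weights with Gaussian samples.}
Suppose we want to release a graph $b$ of total weight at most $M$.
As in private multiplicative weights~\cite{HR10} and its Gaussian version
for cuts~\cite{EKKL20}, we keep a public graph $h$. A step draws a sign
$\theta$ and a vector $z\sim N(0,X)$, multiplies each $h_{uv}$ by
$\exp(a\theta(z_u-z_v)^2/8)$ with $a=\Theta(\gamma)$, and renormalizes.
Let $q_{uv}(X)$ be the variance of $z_u-z_v$. The expected progress in
relative entropy is at least a fixed multiple of
\[
 Q_\theta(X)=\theta\ip{b-h}{q(X)}-a\ip{b+h}{q(X)^2}.
\]
Total progress is bounded. It therefore suffices to choose $X$ so that
$z$ is private and any inaccurate cut forces $Q_\theta(X)$ to be large
on average over the sign.

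\paragraph{Centering the oracle.}
Since $Q_\theta$ is concave, we can maximize it directly. For privacy we
subtract a multiple of the relative entropy between $N(0,X)$ and a
reference law $N(0,\Sigma)$. To see what the maximizer achieves, compare
it with $\Sigma+\one_S\one_S^\top$. The rank-one term gains the
discrepancy of the cut $S$, and its cost in the regularizer is at most
proportional to $\one_S^\top\Sigma^{-1}\one_S$. We take $\Sigma^{-1}$ to
be a multiple of a Laplacian of the input plus a diagonal matrix, so that
$N(0,\Sigma)$ is a Gaussian free field. The cost is then a relative error
plus a fixed charge per vertex, as~\eqref{eq:goal} allows. The only other
additive loss is of order $aM\max_v\Sigma_{vv}^2$.

\paragraph{Degree layers.}
The variances of a free field are effective resistances (see~\cite{LP16}).
When edge weights are bounded and degrees are at least $D$, these
resistances are $O(1/D)$. This makes the last loss proportional to $M/D$.
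As in~\cite{LM26}, we therefore split the input into layers in which
$M/D$ is comparable to the number of vertices. The errors of the layers
then sum to $O(n)$ times the charge per vertex.

\subsection{Comparison with Liu and Meng}

The outer structure of our mechanism comes from~\cite{LM26}. This
includes the degree layers, the regularization strength and number of
steps in each layer, the geometric discounting of higher layers, and the
edge-by-edge accounting of privacy across layers. The separate release of
heavy edges appears in~\cite{EKK26,LM26}. Sampling from a
log-determinant-regularized covariance inside stochastic mirror descent
is due to Eli\'a\v{s}, Kapralov, Kulkarni, and Lee~\cite{EKKL20}.
Our stability lemma extends the proof of~\cite[Lemma~4.3]{LM26} from
linear to concave objectives.

The main difference is the oracle. Liu and Meng use a score of the same
form as $Q_\theta$, but they evaluate it at the optimizer of a different
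objective, built from the adjacency matrix of $h-b$. Their Lemma~4.2
relates the two through the KKT conditions and a noncommutative
completion of squares. Its error involves the degrees of $h-b$, so their
algorithm also releases noisy degrees, builds confidence polytopes,
initializes by linear programming, and projects in relative entropy.
Our two-point comparison (Lemma~\ref{lem:oracle}) replaces that lemma and
makes all four of these steps unnecessary.

There are two further savings. One supermartingale replaces the
anti-concentration bound, the noisy validation with its joint R\'enyi
analysis, and the final exponential mechanism. Also, we peel with noisy
thresholds alone, without the sparse vector technique. Private peeling
was studied by Dhulipala, Li, and Liu~\cite{DLL23}, and our privacy proof
for it is an instance of the shifting argument of Chandra, Dinitz, Fan,
and Zou~\cite{CDFZ26}. We use as black boxes only the basic facts in
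Section~\ref{sec:prelim} and, for the running time, the ellipsoid method.

\paragraph{Organization.}
After fixing notation in Section~\ref{sec:prelim}, we state the mechanism
in Section~\ref{sec:algorithm} and prove its guarantees in
Section~\ref{sec:analysis}. Bit complexity is treated in
Appendix~\ref{sec:implementation}.

\section{Preliminaries}\label{sec:prelim}

Squares, exponentials, and inequalities of vectors are coordinatewise.
For a matrix $X$, let $\norm X_{\max}=\max_{u,v}|X_{uv}|$.

\paragraph{Graphs and cuts.}
A graph is a nonnegative vector indexed by unordered pairs of vertices.
Write $\deg_b(v,A)=\sum_{u\in A\setminus\{v\}}b_{uv}$. For a symmetric
matrix $X$, put
\[
 q_{uv}(X)=X_{uu}+X_{vv}-2X_{uv}.
\]
Thus $q_{uv}(xx^\top)=(x_u-x_v)^2$, and $q(\one_S\one_S^\top)$ is the
indicator of the pairs cut by $S$. If $X\succeq0$, then
$0\le q_e(X)\le4\max_vX_{vv}$.

\paragraph{Differential privacy.}
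Call $w,w'$ adjacent when $\norm{w-w'}_1\le1$. A mechanism is
$(\eps,\delta)$-differentially private (DP) if its output laws $P,P'$ on
any adjacent inputs satisfy $P(A)\le e^\eps P'(A)+\delta$ for all events
$A$. This holds whenever the privacy loss $\Lambda=\log(dP/dP')$ satisfies
$P(\Lambda>\eps)\le\delta$ for all adjacent inputs. Postprocessing
preserves privacy, and the parameters add under adaptive
composition~\cite{DR14}. A Laplace variable $\xi\sim\Lap(s)$ has density
$e^{-|x|/s}/(2s)$, so $\Pr[|\xi|>ts]=e^{-t}$. Translating a vector of
independent $\Lap(s)$ variables by a fixed vector $y$ changes the
probability of any event by a factor of at most $e^{\norm y_1/s}$.

\paragraph{Relative entropy and Gaussian moments.}
For probability vectors, $\KL(\pi\Vert p)=\sum_e\pi_e\log(\pi_e/p_e)$ is
nonnegative, and it is at most $\log m$ when $p$ is uniform on $m$
points. For $G\sim N(0,1)$ and $y<1$,
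\begin{equation}\label{eq:mgf}
 \E e^{yG^2/2}=(1-y)^{-1/2}.
\end{equation}
For $|y|\le1/2$, we have $(1-y)^{-1/2}\le1+y/2+y^2$ and
$\log(1+y)\ge y-y^2$.

\section{The algorithm}\label{sec:algorithm}

The mechanism uses the public parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
 \ell=\Bigl\lceil\log_2\frac{4n^3}{\delta\beta}\Bigr\rceil,\qquad
 \sigma=\frac{2^{15}\ell}{\eps},\qquad
 a=\frac\gamma8,\qquad
 U=\frac{256\sigma}{a^2},\qquad
 J=\lceil\log_8n\rceil,\\
 D_j=8^jU,\qquad\lambda_j=\sqrt{\sigma D_j},\qquad
 N_j=\lceil\eps D_j\rceil.
\end{gathered}
\end{equation}
Here $U$ caps the edge weights. Layer $j$ has degree scale $D_j$,
regularization $\lambda_j\ge\sigma$, and $N_j\le2\eps D_j$ steps. Note
that $a\le1/32$. Each vertex will contribute
$O(aU)=O(\ell/(\eps\gamma))$ to the additive error.

\subsection{Degree decomposition}

Let $b_e=\min\{w_e,U\}$. We publish the remaining weight as
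\[
 Y_e=\max\{0,\ w_e-b_e+\zeta_e-\sigma\},\qquad
 \zeta_e\sim\Lap(\sigma/\ell)\text{ independent}.
\]

Next we publish sets $V=V_0\supseteq V_1\supseteq\dots\supseteq
V_J=\emptyset$. At stage $j=1,\dots,J-1$, draw independent
$\xi_v\sim\Lap(D_j/\ell)$ for $v\in V_{j-1}$. Start from $A=V_{j-1}$, and
while some $v\in A$ has
\[
 \deg_b(v,A)<2D_j+\xi_v,
\]
delete it from $A$. The final set is $V_j$. If a subset of $V_{j-1}$
admits no deletion, then none of its vertices is ever deleted, because
degrees are monotone in $A$. Hence $V_j$ is the largest such subset,
whatever the order of deletions.

For $0\le j<J$, let $W_j=V_j\setminus V_{j+1}$ and $M_j=24|W_j|D_j$. Let
$b_j$ be the restriction of $b$ to the pairs inside $V_j$ that meet
$W_j$. Every pair belongs to exactly one layer, so $b=\sum_jb_j$.

\begin{lemma}[Degree decomposition]\label{lem:decomposition}
The release of $Y,V_1,\dots,V_{J-1}$ is $(\eps/2,0)$-DP. With probability
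at least $1-2n^2e^{-\ell}$, the following all hold:
\begin{enumerate}
\item[(i)] $|Y_e+b_e-w_e|\le aw_e$ for every pair $e$;
\item[(ii)] $\norm{b_j}_1\le M_j$ for every $j$;
\item[(iii)] $\deg_{b_j}(v,V_j)\ge D_j$ for every $j\ge1$ and $v\in W_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $b$ and $w-b$ are $1$-Lipschitz functions of $w$ in $\ell_1$. In
particular, $Y$ is $(\ell/\sigma,0)$-DP. For stage $j$, fix $V_{j-1}$ and
a possible outcome $C$. Given adjacent inputs, let
$\Delta_v=\sum_u|b_{uv}-b'_{uv}|$, so that $\sum_v\Delta_v\le2$. Define
$\xi'_v=\xi_v-\Delta_v$ for $v\in C$ and $\xi'_v=\xi_v+\Delta_v$
otherwise. Suppose $(b,\xi)$ produces $C$. Each of its deletions is also
legal for $(b',\xi')$, and $C$ admits no deletion under $(b',\xi')$. So
$(b',\xi')$ produces $C$ too. The map $\xi\mapsto\xi'$ is a fixed
translation, so the stage is $(2\ell/D_j,0)$-DP. The total cost is at most
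$\ell/\sigma+2\ell/(7U)\le\eps/2$.

There are at most $2n^2$ noise variables. With the stated probability,
all $|\zeta_e|\le\sigma$, and all $|\xi_v|\le D_j$ at every stage $j$.
Assume this. If $w_e\le U$, then $Y_e=0$ and $b_e=w_e$. Otherwise the
error in~(i) is at most $2\sigma\le aU\le aw_e$. For~(ii) with $j<J-1$,
stage $j+1$ removes all edges of $b_j$, and each of its $|W_j|$ deletions
removes weight less than $3D_{j+1}=24D_j$. For $j=J-1$, every degree is
at most $nU\le8D_j$. Finally, a vertex $v\in W_j$ with $j\ge1$ survived
stage $j$, so $\deg_{b_j}(v,V_j)=\deg_b(v,V_j)\ge D_j$.
\end{proof}

The free field of layer $j$ is given by the positive definite matrix
$K_j$, indexed by $V_j$, with quadratic form
\begin{equation}\label{eq:K}
 x^\top K_jx=\sum_{k=j}^{J-1}2^{j-k}
 \Bigl(\sum_{\{u,v\}}b_{k,uv}(x_u-x_v)^2+U\sum_{v\in W_k}x_v^2\Bigr).
\end{equation}
This matrix depends on the input and is never released. We write $K_j(S)$
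for the value of the form at $x=\one_{S\cap V_j}$.

\subsection{Releasing a degree layer}\label{sec:layer}

Fix a layer with $W_j\ne\emptyset$. In this subsection and in
Sections~\ref{sec:oracle} and~\ref{sec:accuracy}, the symbols
$V,b,K,M,D,\lambda,N$ stand for $V_j,b_j,K_j,M_j,D_j,\lambda_j,N_j$. Let
\[
 \cX=\{X\in\R^{V\times V}:X\succ0,\ X_{vv}\le2\text{ for all }v\},
\]
so that $0\le q(X)\le8$ on $\cX$. For a graph $h$ on $V$ and a sign
$\theta$, define
\begin{align}
 Q_\theta(X)&=\theta\ip{b-h}{q(X)}-a\ip{b+h}{q(X)^2},\label{eq:score}\\
 X_\theta&=\argmax_{X\in\cX}
 \bigl\{Q_\theta(X)-a\tr(KX)+\lambda\log\det X\bigr\}.\label{eq:oracle}
\end{align}
The set $\cX$ is bounded and convex. The objective is strictly concave and
tends to $-\infty$ as $X$ becomes singular, so there is exactly one
maximizer.

Algorithm~\ref{alg:layer} keeps a probability vector on the pairs of $V$
and one spare coordinate $\star$, which holds unused weight. We set
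$q_\star\equiv0$.

\begin{algorithm}[ht]
\caption{Release of one layer}\label{alg:layer}
\begin{algorithmic}[1]
\State Let $p_0$ be uniform on $\binom V2\cup\{\star\}$
\For{$t=0,\dots,N-1$}
 \State Let $h_t$ be the restriction of $Mp_t$ to $\binom V2$
 \State Draw a uniform sign $\theta_t$, then $z_t\sim N(0,X_{\theta_t})$,
 using $h=h_t$ in~\eqref{eq:oracle}
 \State Put $g_t=\frac a8\theta_t\,q(z_tz_t^\top)$ and
 $p_{t+1,e}=p_{t,e}\exp(g_{t,e})/\ip{p_t}{\exp(g_t)}$
\EndFor
\State \Return $\widehat b=\frac1N\sum_{t<N}h_t$
\end{algorithmic}
\end{algorithm}

The mechanism runs Algorithm~\ref{alg:layer} independently on each layer
and outputs $\widehat w=Y+\sum_j\widehat b_j\ge0$. If $W_j$ is empty, then
$b_j=0$ and we take $\widehat b_j=0$.

The accuracy of a layer rests on two conditions, which we verify in
Section~\ref{sec:global}:
\begin{equation}\label{eq:conditions}
 \norm b_1\le M,\qquad (K^{-1})_{vv}\le16/D\quad\text{for all }v\in V.
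\end{equation}
Privacy holds whether or not they are met.

\section{Analysis}\label{sec:analysis}

We first prove that the oracle is accurate and stable. The first property
gives the accuracy of a layer, and the second gives privacy. The last
subsection adds up the layers.

\subsection{The log-determinant oracle}\label{sec:oracle}

Let $R(h)=Q_{+1}(X_{+1})+Q_{-1}(X_{-1})$. This one number bounds the
error of $h$ on every cut.

\begin{lemma}[Oracle accuracy]\label{lem:oracle}
If~\eqref{eq:conditions} holds and $\norm h_1\le M$, then every
$S\subseteq V$ satisfies
\[
 |b(S)-h(S)|\le2a\bigl(b(S)+h(S)\bigr)+aK(S)+128\,aUM/D+R(h).
\]
\end{lemma}

\begin{proof}
The concave function $f(X)=\lambda\log\det X-a\tr(KX)$ has gradient
$\lambda X^{-1}-aK$. Its maximum over all positive definite matrices is
therefore attained at $\Sigma=(\lambda/a)K^{-1}$.
By~\eqref{eq:conditions} and~\eqref{eq:parameters},
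\[
 \Sigma_{vv}\le\frac{16\lambda}{aD}=\sqrt{U/D}\le1.
\]
Hence $X=\Sigma+\one_S\one_S^\top$ lies in $\cX$, and
$q(\Sigma)^2\le16U/D$. Since $\det X\ge\det\Sigma$, we have
$f(X)\ge f(\Sigma)-aK(S)\ge f(X_\theta)-aK(S)$. Optimality of $X_\theta$
now gives $Q_\theta(X_\theta)\ge Q_\theta(X)-aK(S)$. Using
$q(X)^2\le2q(\Sigma)^2+2q(\one_S\one_S^\top)$ and $\norm{b+h}_1\le2M$,
we obtain
\[
 Q_\theta(X_\theta)\ge\theta\ip{b-h}{q(\Sigma)}
 +\theta\bigl(b(S)-h(S)\bigr)-2a\bigl(b(S)+h(S)\bigr)-aK(S)-64\,aUM/D.
\]
This holds for every sign and every set. Choose $\theta$ with
$\theta(b(S)-h(S))\ge0$, and add the inequalities for $(\theta,S)$ and
$(-\theta,\emptyset)$. The terms containing $q(\Sigma)$ cancel, and the
lemma follows.
\end{proof}

\begin{lemma}[Gaussian stability]\label{lem:stability}
Let $\psi,\psi'$ be concave functions on symmetric matrices such that
$\psi-\psi'$ is $s$-Lipschitz on $\cX$ for $\norm\cdot_{\max}$. Let $X$ and
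$X'$ maximize $\psi+\lambda\log\det$ and $\psi'+\lambda\log\det$ over
$\cX$. Then $\norm{X-X'}_{\max}\le4s/\lambda$. Moreover, if $\alpha\ge1$
and $\alpha s\le\lambda/8$, the log-density ratio $\Lambda$ of $N(0,X)$ to
$N(0,X')$ satisfies
\[
 \E_{z\sim N(0,X)}e^{\alpha\Lambda(z)}\le\exp(8\alpha^2s^2/\lambda^2).
\]
\end{lemma}

\begin{proof}
Moving from $X$ toward any $T\in\cX$ cannot increase the first objective.
As $\psi$ is concave, this gives
\begin{equation}\label{eq:first-order}
 \lambda\tr\bigl(X^{-1}(T-X)\bigr)\le\psi(X)-\psi(T).
\end{equation}
Take $T=X'$ and add the same inequality with the roles exchanged. With
$Z=X^{-1/2}(X'-X)(X')^{-1/2}$, the result is
\[
 \lambda\norm Z_F^2
 =\lambda\tr\bigl((X^{-1}-(X')^{-1})(X'-X)\bigr)\le s\norm{X'-X}_{\max}.
\]
On the other hand, $X'-X=X^{1/2}Z(X')^{1/2}$, so
$|(X'-X)_{uv}|\le\sqrt{X_{uu}X'_{vv}}\,\norm Z_F\le2\norm Z_F$. Thus
$\norm Z_F\le2s/\lambda$, and the first claim follows.

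Write the eigenvalues of $X^{1/2}(X')^{-1}X^{1/2}$ as $1+y_i>0$. The trace
above shows that $\sum_iy_i^2/(1+y_i)=\norm Z_F^2\le1/16$. So every
$y_i\le1$, and therefore $\sum_iy_i^2\le2\norm Z_F^2\le8s^2/\lambda^2$.
In particular, $|\alpha y_i|\le1/2$. Under $N(0,X)$, the variable
$\Lambda$ is distributed as $\frac12\sum_i(y_iG_i^2-\log(1+y_i))$ with
independent standard normal $G_i$. By~\eqref{eq:mgf},
\[
 \log\E e^{\alpha\Lambda}
 =-\frac12\sum_i\bigl(\alpha\log(1+y_i)+\log(1-\alpha y_i)\bigr)
 \le\frac{\alpha+\alpha^2}2\sum_iy_i^2\le\frac{8\alpha^2s^2}{\lambda^2}.
 \qedhere
\]
\end{proof}

\subsection{Accuracy of a layer}\label{sec:accuracy}

We exponentiate the usual entropy potential of multiplicative weights.
Markov's inequality then gives a high-probability bound, although the
updates are unbounded.

\begin{lemma}[Accuracy of a layer]\label{lem:layer}
Assume~\eqref{eq:conditions}. With probability at least $1-n^2e^{-\ell}$,
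the output of Algorithm~\ref{alg:layer} satisfies, for all $S\subseteq V$,
\[
 |b(S)-\widehat b(S)|\le2a\bigl(b(S)+\widehat b(S)\bigr)+aK(S)+129\,aUM/D.
\]
\end{lemma}

\begin{proof}
Extend $b/M$ to a probability vector $\pi$ by placing the missing mass on
$\star$. Let $\Phi_t=\exp\KL(\pi\Vert p_t)$, so that $\Phi_t\ge1$ and
$\Phi_0\le n^2$. The inequality $xy\le(x^2+y^2)/2$ and Jensen's inequality
give
\[
 \frac{\Phi_{t+1}}{\Phi_t}=\ip{p_t}{\exp(g_t)}\exp(-\ip\pi{g_t})
 \le\frac12\ip{p_t}{\exp(2g_t)}+\frac12\ip\pi{\exp(-2g_t)}.
\]
Condition on the earlier steps and on $\theta_t=\theta$. Put
$y=\frac a2\theta\,q(X_\theta)$, so $|y_e|\le4a\le1/2$. The coordinate
$2g_{t,e}$ has the law of $y_eG^2/2$, and~\eqref{eq:mgf} yields
$\E\exp(\pm2g_{t,e})\le1\pm y_e/2+y_e^2$. The conditional mean of
$\Phi_{t+1}/\Phi_t$ is thus at most
\[
 1-\frac14\ip{\pi-p_t}y+\frac12\ip{\pi+p_t}{y^2}
 =1-\frac a{8M}Q_\theta(X_\theta).
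\]
Its average over $\theta$ is at most
$1-aR(h_t)/(16M)\le\exp(-aR(h_t)/(16M))$. Since $h_t$ is determined by the
earlier steps, the process
$\Phi_t\exp\bigl(\frac a{16M}\sum_{i<t}R(h_i)\bigr)$ is a nonnegative
supermartingale. By Markov's inequality, its value at $t=N$ is at most
$e^\ell$ with probability at least $1-n^2e^{-\ell}$. In that case,
\[
 \frac1N\sum_{t<N}R(h_t)\le\frac{16M\ell}{aN}
 \le\frac{16M\ell}{a\eps D}\le\frac{aUM}D.
\]
Now average Lemma~\ref{lem:oracle} over $h_0,\dots,h_{N-1}$ and apply the
triangle inequality.
\end{proof}

\subsection{Privacy of the mechanism}

From here on we restore the layer indices. We compose the Gaussian
samples through exponential moments of the privacy loss, as
in~\cite{Mir17}.

\begin{proposition}[Privacy]\label{prop:privacy}
The mechanism is $(\eps,e^{-\ell})$-DP.
\end{proposition}

\begin{proof}
Fix adjacent inputs and any value of $Y,V_1,\dots,V_{J-1}$. The layers
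partition the pairs, so $\sum_k\norm{b_k-b'_k}_1\le1$. The output is a
function of the transcript of all signs and Gaussian vectors. Let
$\Lambda$ be the privacy loss of this transcript.

Consider a step in layer $j$, and fix the transcript so far, including
the current sign. This fixes $h$. By~\eqref{eq:K} and~\eqref{eq:score},
the objectives~\eqref{eq:oracle} for the two inputs differ by
\[
 \ip{b_j-b'_j}{\theta q(X)-aq(X)^2}
 -a\sum_{k\ge j}2^{j-k}\ip{b_k-b'_k}{q(X)}.
\]
On $\cX$, each $q_e$ is $4$-Lipschitz and each $q_e^2$ is $64$-Lipschitz
for $\norm\cdot_{\max}$. Since $4+68a\le7$, the difference is
$s_j$-Lipschitz, where
\[
 s_j=7\sum_{k\ge j}2^{j-k}\norm{b_k-b'_k}_1.
\]
We have $s_j\le7$ and $\sum_js_j\le14$, hence $\sum_js_j^2\le98$. Take
$\alpha=4\ell/\eps$, so that $\alpha s_j\le\sigma/8\le\lambda_j/8$. The
signs contribute no loss. Applying Lemma~\ref{lem:stability} conditionally
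at every step, and using $N_j/\lambda_j^2\le2\eps/\sigma$, we get
\[
 \log\E e^{\alpha\Lambda}\le\sum_j\frac{8\alpha^2N_js_j^2}{\lambda_j^2}
 \le\frac{1568\,\alpha^2\eps}\sigma\le\ell.
\]
Therefore $\Pr[\Lambda>\eps/2]\le e^{\ell-\alpha\eps/2}=e^{-\ell}$.
Composition with Lemma~\ref{lem:decomposition} finishes the proof.
\end{proof}

\subsection{Proof of the upper bound}\label{sec:global}

We still have to check the second condition in~\eqref{eq:conditions}. If
$x^\top K_jx$ is small, then the value of $x$ at a vertex of high degree
is close to the average over its neighbors. That average is small too,
because no single neighbor carries much weight.

\begin{lemma}[Variances of the free field]\label{lem:variance}
If Lemma~\ref{lem:decomposition}(iii) holds, then
$(K_j^{-1})_{vv}\le16/D_j$ for all $j$ and all $v\in V_j$.
\end{lemma}

\begin{proof}
Since $(K_j^{-1})_{vv}=\max_{x\ne0}x_v^2/(x^\top K_jx)$, we must show that
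$x^\top K_jx\le D_j$ implies $|x_v|\le4$ on $V_j$. We use downward
induction on $j$, starting from $V_J=\emptyset$.

By~\eqref{eq:K}, the restriction $\bar x$ of $x$ to $V_{j+1}$ satisfies
$\bar x^\top K_{j+1}\bar x\le2D_j=D_{j+1}/4$. The induction hypothesis for
$2\bar x$ gives $|x_u|\le2$ on $V_{j+1}$. Now let $v\in W_j$. If $j=0$,
then $Ux_v^2\le D_0=U$. If $j\ge1$, let
$\rho_u=b_{j,uv}/\deg_{b_j}(v,V_j)$, with $\rho_v=0$. These numbers sum to
one, and $\rho_u\le b_{j,uv}/D_j\le U/D_j$. By the triangle inequality
and Cauchy--Schwarz,
\begin{align*}
 |x_v|&\le\sum_u\rho_u|x_v-x_u|+\sum_{u\in W_j}\rho_u|x_u|
 +\sum_{u\in V_{j+1}}\rho_u|x_u|\\
 &\le\Bigl(\frac1{D_j}\sum_{u\ne v}b_{j,uv}(x_v-x_u)^2\Bigr)^{1/2}
 +\Bigl(\frac U{D_j}\sum_{u\in W_j}x_u^2\Bigr)^{1/2}+2\le4.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:privacy} gives privacy. On the event of
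Lemma~\ref{lem:decomposition}, part~(ii) and Lemma~\ref{lem:variance}
establish~\eqref{eq:conditions} in every layer. Hence, except with
probability $(2+J)n^2e^{-\ell}\le2n^3e^{-\ell}\le\beta/2$, that event
occurs and the conclusion of Lemma~\ref{lem:layer} holds in all layers.

Fix $S\subseteq V$ and apply that conclusion to $S\cap V_j$ for each $j$.
We have $\sum_jM_j/D_j=24n$, and summing the geometric series
in~\eqref{eq:K} gives $\sum_jK_j(S)\le2b(S)+2nU$. With
$\widehat b=\sum_j\widehat b_j$, it follows that
\[
 |b(S)-\widehat b(S)|\le4a\,b(S)+2a\,\widehat b(S)+O(naU).
\]
Substitute $\widehat b(S)\le b(S)+|b(S)-\widehat b(S)|$ and use
$6a/(1-2a)\le7a$ to get $|b(S)-\widehat b(S)|\le7a\,b(S)+O(naU)$. Since
$b\le w$, Lemma~\ref{lem:decomposition}(i) now yields
\[
 |w(S)-\widehat w(S)|\le8a\,w(S)+O(naU)
 =\gamma w(S)+O\Bigl(\frac{n\ell}{\eps\gamma}\Bigr).
\]

As $D_{J-1}\le nU$, there are $\sum_jN_j=O(n\ell/\gamma^2)$ steps, each of
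which solves one convex program. Appendix~\ref{sec:implementation} carries
them out with polynomially many bit operations, within the unused parts
of $\delta$ and $\beta$.
\end{proof}

\paragraph{AI Disclosure.}
This paper and its proofs were produced by Claude, an AI system. The
proofs have not been formally verified.

\begin{thebibliography}{CDFZ26}

\bibitem[ACD+25]{ACD25}
A.~Aamand, J.~Y. Chen, M.~Dalirrooyfard, S.~Mitrovi\'c, Y.~Nevmyvaka,
S.~Silwal, and Y.~Xu.
Breaking the $n^{1.5}$ additive error barrier for private and efficient
graph sparsification via private expander decomposition.
In \emph{ICML}, 2025.

\bibitem[BBDS12]{BBDS12}
J.~Blocki, A.~Blum, A.~Datta, and O.~Sheffet.
The Johnson--Lindenstrauss transform itself preserves differential privacy.
In \emph{FOCS}, 2012.

\bibitem[CDFZ26]{CDFZ26}
R.~Chandra, M.~Dinitz, C.~Fan, and Z.~Zou.
Differentially private algorithms for graph cuts: A shifting mechanism
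approach and more. In \emph{SODA}, 2026. arXiv:2407.06911.

\bibitem[DLL23]{DLL23}
L.~Dhulipala, G.~Z. Li, and Q.~C. Liu.
Near-optimal differentially private $k$-core decomposition.
arXiv:2312.07706, 2023.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DR14]{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[EKK+26]{EKK26}
M.~Eli\'a\v{s}, G.~Kamath, J.~Kulkarni, G.~Z. Li, J.~Liu, S.~Mahabadi,
P.~Peng, J.~Tarnawski, H.~Xu, and Z.~Zou.
Polynomial-time differentially private synthetic graph release with
nearly-linear additive error. arXiv:2611.06670, 2026.

\bibitem[EKKL20]{EKKL20}
M.~Eli\'a\v{s}, M.~Kapralov, J.~Kulkarni, and Y.~T. Lee.
Differentially private release of synthetic graphs.
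In \emph{SODA}, 2020.

\bibitem[FLP+26]{FLP26}
C.~Fan, J.~Liu, P.~Peng, H.~Xu, and Z.~Zou.
Private approximation of graph spectra and cuts via spectral amplifiers.
arXiv:2607.18846, 2026.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[HR10]{HR10}
M.~Hardt and G.~N. Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis.
In \emph{FOCS}, 2010.

\bibitem[LM26]{LM26}
C.~Liu and B.~Meng.
Tight bounds for differentially private cut release.
arXiv:2611.19538, 2026.

\bibitem[LP16]{LP16}
R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem[LUZ24]{LUZ24}
J.~Liu, J.~Upadhyay, and Z.~Zou.
Optimal bounds on private graph approximation.
In \emph{SODA}, 2024. arXiv:2309.17330.

\bibitem[Mir17]{Mir17}
I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

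\end{thebibliography}

\appendix
\section{Implementation}\label{sec:implementation}

After the peeling, the mechanism makes no discrete decision that depends
on the input. We can therefore simulate it to high precision and round
once at the end. As in~\cite{LM26}, the guarantees transfer through a
bound on total variation distance.

We may assume that $\gamma,\eps,\delta,\beta$ are powers of two, after
lowering each by a factor of at most two. Below, $\poly$ denotes a
quantity bounded by a fixed polynomial in $n$, $1/\gamma$, $1/\eps$,
$\ell$, and the input length. It does not depend on the working precision
$k$, which we choose last.

\paragraph{The reference mechanism.}
Replace each output weight $\widehat w_e$ by
$n^{-2}\lfloor n^2\widehat w_e+\upsilon_e\rfloor$, with independent
$\upsilon_e$ uniform on $[0,1)$. This postprocessing keeps the weights
nonnegative and changes each cut by at most one. Generate Laplace
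variables by inverting their distribution function. Generate
$z\sim N(0,X)$ as $X^{1/2}$ times a standard Gaussian vector obtained by
the Box--Muller transform. The rounded output is then a function of the
input, the signs, and $\poly$ many uniform seeds in $[0,1)$.

The implementation reads the first $k$ bits of each seed. It returns the
empty graph if some seed lies within $\eta$ of $0$ or $1$, where
$\eta=2^{-\ell}/\poly$ is a power of two that makes this event have
probability at most $2^{-\ell-1}$. Otherwise all Laplace and standard
Gaussian variables have size at most $\poly$, and it computes them to
within $2^{\poly-k}$.

\paragraph{Peeling.}
Each threshold $2D_j+\xi_v$ has density at most one. It is compared only
with the at most $2^n$ rational numbers $\deg_b(v,A)$. So the simulation
finds the same sets $V_j$ as the reference mechanism, except with
probability $2^{\poly-k}$.

\paragraph{The oracle.}
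On every execution, the entries of $b_j$, $K_j$, and $h_t$ are at most
$\poly$ in absolute value. Hence $\psi(X)=Q_\theta(X)-a\tr(K_jX)$ and its
gradient are bounded by $\poly$ on $\cX$. Taking $T=I$
in~\eqref{eq:first-order} gives $\tr X_\theta^{-1}\le\poly$. Thus
$X_\theta\succeq\kappa I$ for a known $\kappa=1/\poly\le1/2$, and we may
optimize over $\{X\in\cX:X\succeq\kappa I\}$.

In the Frobenius norm, this body contains the ball of radius $1/2$ about
$I$ and lies within distance $2n$ of zero. On it the objective is
$\poly$-Lipschitz. It is also $(2n)^{-2}$-strongly concave, because
$X\preceq2nI$ and $\lambda_j\ge1$. Given inner and outer balls and
polynomial-time separation and evaluation, the ellipsoid
method~\cite{GLS88} maximizes a Lipschitz concave function over a convex
body to within $2^{-2k}$, in time polynomial in $k$ and the size of these
data. By strong concavity, this determines $X_\theta$ to within
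$2^{\poly-k}$. On the same body the matrix square root is
$\poly$-Lipschitz, and $k\cdot\poly$ terms of the binomial series for
$(I-(I-X/(2n)))^{1/2}$ compute it to within $2^{-k}$.

\paragraph{Propagation of errors.}
Store the state of Algorithm~\ref{alg:layer} as $\sum_{i<t}g_i$. The graph
$h_t$ is obtained from this state by exponentiating and normalizing, which
is a $\poly$-Lipschitz map. Replacing $h$ by $h'$ changes $\psi$ by a
$6\norm{h-h'}_1$-Lipschitz function. By the first claim of
Lemma~\ref{lem:stability}, $X_\theta$ is therefore $\poly$-Lipschitz in
$h$. For fixed seeds, $g_t$ is $\poly$-Lipschitz in $X_\theta$. So one
step multiplies the current error by at most $\poly$ and adds
$2^{\poly-k}$. After $\poly$ steps, the error in $\widehat w$ is still of
the form $2^{\poly-k}$. The $\upsilon_e$ are independent of $\widehat w$,
so the two rounded outputs agree except with probability $2^{\poly-k}$.

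A sufficiently large polynomial $k$ now puts the implementation within
total variation distance $2^{-\ell}$ of the reference mechanism on every
input. By Proposition~\ref{prop:privacy}, it is $(\eps,\delta')$-DP with
$\delta'=e^{-\ell}+(1+e^\eps)2^{-\ell}\le\delta$. Its failure probability
is at most $\beta/2+2^{-\ell}\le\beta$, and it uses polynomially many bit
operations on every execution.

\end{document}
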